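\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\cp}{\stackrel{P}{\longrightarrow}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Fb}{\bar F}

\begin{document}

\title{Limit laws of the gamma tail statistic at high thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwashita and Klar [A gamma tail statistic and its asymptotics, 2023] proved that a ratio of $U$-statistics $\hat g_n(d)$, designed to detect gamma tails, is asymptotically normal at a fixed threshold $d$. We let the threshold grow with the sample size. For every continuous distribution and every threshold we obtain a Berry--Esseen bound with an absolute constant. For gamma-type tails we determine the limit laws along all diverging threshold sequences. The error of the normal approximation has the exact order $\min\{1,\lambda_n^{-1/2}\}$, where $\lambda_n$ is the expected number of observations above the threshold. Beyond the normal range, the limit is first a non-normal infinitely divisible law, then a $1$-stable law, and finally a Poisson functional. If $\lambda_n\to0$, the coverage probability of the usual confidence interval tends to zero. We also find the range of asymptotic normality for Pareto-type tails and, except at one critical value, for light Weibull-type tails.
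\end{abstract}

\section{Introduction}\label{sec1}

Let $X,X_1,X_2,\ldots$ be independent positive random variables with the same continuous distribution function $F$, and put $\Fb=1-F$. With $r(x,y)=|x-y|/(x+y)$, the tail function of \citet{AL} is
\[
g(d)=\Ex\big[r(X_1,X_2)\,\big|\,X_1+X_2>d\big],
\]
defined whenever $\nu_d=P(X_1+X_2>d)$ is positive. Its behaviour for large $d$ separates log-concave from log-convex tails. \citet{IK} observed that for a gamma distribution with shape $\alpha$ it is equal to the constant $c(\alpha)=(2^{2\alpha-1}\alpha\,\mathrm B(\alpha,\alpha))^{-1}$. To detect gamma tails, they proposed to plot
\[
\hat g_n(d)=\frac1{N}\sum_{1\le i<j\le n}r(X_i,X_j)\,\ind(X_i+X_j>d),
\qquad N=\sum_{1\le i<j\le n}\ind(X_i+X_j>d).
\]
We set $\hat g_n(d)=0$ if $N=0$. Their main result \citep[Theorem 5]{IK} is that, for fixed $d$ and under a non-degeneracy assumption,
\begin{equation}\label{IKclt}
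\sqrt{n\nu_d}\,\big(\hat g_n(d)-g(d)\big)\cd N(0,\sigma_d^2),
\end{equation}
with the variance recalled in \eqref{kernel} below. They treat $n\nu_d$ as the effective sample size. \citet{Klar} proved the corresponding fixed-threshold theorem for a Pareto version of the plot.

Inference about the tail requires thresholds $d=d_n\to\infty$, to which \eqref{IKclt} does not apply. This paper determines how far the normal approximation extends and what replaces it afterwards. The condition $n\nu_d\to\infty$ turns out to be neither sufficient nor necessary for asymptotic normality. For gamma-type tails the exact condition is $n\Fb(d_n)\to\infty$. The plot extends to about twice the sample maximum, and on the second half of this range it converges to an explicit decreasing curve, even if the data are exactly gamma distributed.

We know of no earlier results on $\hat g_n(d_n)$ with $d_n\to\infty$, but several ingredients have precedents. Transitions from normal to stable limits, caused by the largest observations, are known for the random energy model \citep{BKL} and for sums of random exponentials \citep{BBM}. The same mechanism acts here on a ratio of sums of dependent terms, and we describe the limits by Poisson series as in \citet{LWZ}. The count $N$ is the number of edges of a random threshold graph; see \citet{KMRS} for fixed thresholds and \citet{MP} for the degrees at growing thresholds. The asymptotics of $\nu_d$ belong to the theory of convolution tails \citep{Cline,AHLT}. The extreme $U$-statistics of \citet{OSZ} reach the tail in another way, through kernels of growing degree.

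Sec.~\ref{sec2} studies a truncated version of $g$. In Sec.~\ref{sec3} we prove the general Berry--Esseen bound (Theorem~\ref{thmBE}), the classification for gamma-type tails (Theorem~\ref{thmG}), which is the main result, and its counterparts for heavier and lighter tails (Theorem~\ref{thmPW}). Sec.~\ref{sec4} deals with variance estimation and confidence intervals. Two lemmas and one computation are placed in the Appendix.

\section{The function \texorpdfstring{\boldmath $g$}{g} at high thresholds}\label{sec2}

The letter $C$ denotes positive constants that may change from line to line, and $a\asymp b$ means that $a/b$ is eventually bounded away from $0$ and $\infty$. For $0<s<1$ let $Q(s)=\inf\{x:\Fb(x)\le s\}$. This function is strictly decreasing, $\Fb(Q(s))=s$, and we may assume $X_i=Q(U_i)$ with independent uniform variables $U_i$. Standard facts on regular variation are taken from \citet{BGT}.

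We say that $F$ has a \emph{gamma-type tail} with shape $\alpha>0$ if
\begin{equation}\tag{G}\label{G}
\Fb(x)=L(x)e^{-x},\quad x\ge0,\qquad L\text{ regularly varying with index }\alpha-1 .
\end{equation}
Other exponential rates reduce to this case by rescaling $X$ and $d$. Under \eqref{G}, the function $\Fb\circ\log$ is regularly varying with index $-1$. Hence, as $u\to\infty$,
\begin{equation}\label{local}
\Fb(u+y)/\Fb(u)\to e^{-y},\qquad Q(t\Fb(u))-u\to-\log t,
\end{equation}
locally uniformly in $y\in\mathbb R$ and $t>0$. Potter's bounds give
\begin{equation}\label{potter}
C^{-1}e^{-6y/5}\le \Fb(x+y)/\Fb(x)\le Ce^{-4y/5},\qquad x,y\ge0 .
\end{equation}
If $x=Q(t\Fb(u))$ with $1\le t<1/\Fb(u)$, then $x\le u$, and the lower bound yields $e^{-(u-x)}\le Ct^{-5/6}$. The upper bound then gives
\begin{equation}\label{dom}
\Fb\big(y+u-Q(t\Fb(u))\big)\le Ct^{-2/3}\,\Fb(y),\qquad y\ge0 .
\end{equation}

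Some arguments need only the weaker assumption
\begin{equation}\tag{E}\label{E}
0<\Fb(x+y)\le Ce^{-y/C}\,\Fb(x),\qquad x,y\ge 0 .
\end{equation}
For $x>d/2$ put $\rho_d(x)=\min\{2x/d-1,1\}=r(x,(d-x)_+)$. The function $r(x,\cdot)$ has Lipschitz constant $2/x$, and \eqref{E} implies $\Ex(X-y)_+\le C\Fb(y)$ for $y\ge0$. Therefore, under \eqref{E},
\begin{equation}\label{key}
\begin{split}
&\Ex\big[(r(x,X)-\gamma)\,\ind(d-x<X\le v)\big]\\
&\qquad=(\rho_d(x)-\gamma)\big(\Fb(d-x)-\Fb(v)\big)+O\big(\Fb(d-x)/d\big),
\end{split}
\end{equation}
uniformly in $d>0$, $x>d/2$, $d-x\le v\le\infty$ and $\gamma\in\mathbb R$.

A finite sample contains no observations beyond its maximum. This suggests considering, for $d/2<u\le\infty$,
\begin{align*}
\nu(d,u)&=P(X_1+X_2>d,\ X_1\vee X_2\le u),\\
g(d,u)&=\Ex\big[r(X_1,X_2)\,\big|\,X_1+X_2>d,\ X_1\vee X_2\le u\big].
\end{align*}
On the conditioning event, $r(X_1,X_2)\le\rho_d(u)$. For $0<\rho\le1$ define
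\[
J_j(\rho)=\int_0^\rho s^j(1-s^2)^{\alpha-1}\,ds,\qquad
c(\alpha,\rho)=\frac{J_1(\rho)}{J_0(\rho)},\qquad c(\alpha,0)=0 .
\]
The function $c(\alpha,\cdot)$ is continuous and strictly increasing. Since $J_0(1)=4^{\alpha-1}\mathrm B(\alpha,\alpha)$, we have $c(\alpha,1)=c(\alpha)$. The ratio $c(\alpha,\rho)/\rho$ is less than $1$ and tends to $1/2$ as $\rho\to0$, so
\begin{equation}\label{gap}
\sup_{0<\rho\le1}c(\alpha,\rho)/\rho<1 .
\end{equation}

\begin{proposition}\label{propg}
Assume \eqref{G}. Let $d\to\infty$ and $2u-d\to\infty$, where $u=\infty$ is allowed, and put $\rho=\rho_d(u)$. Then
\[
\nu(d,u)\sim4^{1-\alpha}J_0(\rho)\,d\,L(d)^2e^{-d},\qquad g(d,u)\sim c(\alpha,\rho).
\]
In particular, $g(d)\to c(\alpha)$ and $\nu_d/\Fb(d)\sim\mathrm B(\alpha,\alpha)\,d\,L(d)\to\infty$.
\end{proposition}

The proof is given in Appendix~\ref{app}. The formula for $\nu_d$ is classical, see \citet{Cline}.

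\section{Asymptotic behaviour of \texorpdfstring{\boldmath $\hat g_n(d_n)$}{the estimator}}\label{sec3}

\subsection{A normal approximation for arbitrary thresholds}

For $d\ge0$ with $\nu_d>0$, let
\begin{equation}\label{kernel}
\begin{gathered}
k(x,y)=\big(r(x,y)-g(d)\big)\ind(x+y>d),\qquad k_1(x)=\Ex k(x,X),\\
\zeta_d=\Ex k_1(X)^2,\qquad \sigma_d^2=4\zeta_d/\nu_d .
\end{gathered}
\end{equation}
This is the variance in \eqref{IKclt}. Writing $\Ex k^2$ for $\Ex k(X_1,X_2)^2$, we have $|k_1(x)|\le\Fb(d-x)$ and $\zeta_d\le\Ex k^2\le\nu_d$. We first show that non-degeneracy is automatic.

\begin{proposition}\label{proppos}
If $\nu_d>0$, then $\sigma_d>0$.
\end{proposition}

\begin{proof}
Let $x_F$ be the right endpoint of $F$. If $x_F=\infty$, then $k_1(x)\to1-g(d)>0$ as $x\to\infty$, which proves the claim. Otherwise $d<2x_F$. As $F$ is continuous, it suffices to show that $k_1$ has at most one zero in $(x_F-\epsilon,x_F]$ for small $\epsilon$.

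Let $x<x'$ lie in this interval, with $k_1(x)=0$. For small $\epsilon$,
\[
g(d)=\Ex[r(x,X)\mid X>d-x]\le\max\{\rho_d(x),r(x,x_F)\}=\rho_d(x).
\]
Thus $r(x',y)\ge g(d)$ for $0<y\le d-x$, and so
\[
k_1(x')\ge\Ex\big[(r(x',X)-r(x,X))\,\ind(X>d-x)\big].
\]
Fix a compact interval $K\subset((d-x_F)_+,x_F)$ of positive probability. It lies in $(d-x,x)$ if $\epsilon$ is small. The difference $r(x',y)-r(x,y)$ is nonnegative for $y\le x$, at least $(x'-x)/C$ for $y\in K$, and at least $-C(x'-x)$ for $y>x$. Since $\Fb(x)\to0$ as $\epsilon\to0$, we get $k_1(x')>0$.
\end{proof}

We may therefore define
\[
T_n(d)=\frac{\sqrt{n\nu_d}}{\sigma_d}\big(\hat g_n(d)-g(d)\big),\qquad
\Delta_n(d)=\sup_{z\in\mathbb R}\big|P(T_n(d)\le z)-\Phi(z)\big| .
\]
The decomposition of \citet{Hoe} gives, on $\{N>0\}$,
\begin{equation}\label{decomp}
T_n(d)=\frac{W+H}{V},\qquad W=\frac1{\sqrt{n\zeta_d}}\sum_{i=1}^nk_1(X_i),\qquad V=\frac{N}{\binom n2\nu_d},
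\end{equation}
where $H$ is a degenerate $U$-statistic and $\Ex V=1$. By the variance formula for $U$-statistics,
\begin{equation}\label{var}
\Ex H^2\le\frac{\Ex k^2}{n\zeta_d},\qquad
\Var V\le\min\Big\{\frac2{n\nu_d},\ \frac{4\,\Ex\Fb(d-X)^2}{n\nu_d^2}+\frac4{n^2\nu_d}\Big\}.
\end{equation}

We use the following case of \citet[Theorem 3.1]{CS}. Let $U$ be a $U$-statistic based on $n\ge3$ observations, with a centred symmetric kernel $\tilde k$ of degree $2$ such that $|\tilde k|\le B$. If $s^2=\Var\Ex[\tilde k(X_1,X_2)\mid X_1]>0$, then
\begin{equation}\label{CS}
\sup_z\big|P(\sqrt n\,U/(2s)\le z)-\Phi(z)\big|\le CB/(s\sqrt n)
\end{equation}
with an absolute constant $C$.

\begin{theorem}\label{thmBE}
There is an absolute constant $C_0$ such that, for every continuous $F$, every $n\ge3$ and every $d$ with $\nu_d>0$,
\[
\Delta_n(d)\le\frac{C_0}{\sqrt{n\nu_d\sigma_d^2}}\,.
\]
\end{theorem}

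\begin{proof}
Write $\nu=\nu_d$ and $\zeta=\zeta_d$. All constants in this proof are absolute. We linearize the ratio as in Fieller's method. Let $|z|\le z_0=\sqrt{n\nu}/4$ and $\delta=2z\sqrt{\zeta/n}/\nu$, so that $|\delta|\le1/2$. On $\{N>0\}$, the event $\{T_n(d)\le z\}$ coincides with $\{U\le\delta\nu\}$, where $U$ has the centred kernel
\[
\tilde k(x,y)=k(x,y)-\delta\big(\ind(x+y>d)-\nu\big),\qquad |\tilde k|\le3/2 .
\]
By the triangle inequality in $L^2$, we have $s=(1+\theta)\sqrt\zeta$ with
\[
|\theta|\le|\delta|\sqrt{\nu/\zeta}=2|z|/\sqrt{n\nu}\le1/2 .
\]
Hence \eqref{CS} gives $|P(U\le\delta\nu)-\Phi(z/(1+\theta))|\le C/\sqrt{n\zeta}$. Moreover,
\[
|\Phi(z/(1+\theta))-\Phi(z)|\le2|\theta z|\,\Phi'(2z/3)\le C/\sqrt{n\nu},
\]
and $P(N=0)\le\Ex|V-1|\le\sqrt{2/(n\nu)}$. As $\zeta\le\nu$, this proves the bound for $|z|\le z_0$. For $|z|>z_0$ it follows by monotonicity, because $\Phi(-z_0)\le C/\sqrt{n\nu}$.
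\end{proof}

\begin{remark}
For fixed $d$, Theorem~\ref{thmBE} gives \eqref{IKclt} with the rate $n^{-1/2}$ and without a non-degeneracy assumption. If the support is unbounded and $\limsup_{d\to\infty}g(d)<1$, then $\inf_{x>d}k_1(x)\ge1-g(d)-o(1)$, so $\zeta_d\ge\Fb(d)/C$ for large $d$. In this case $\Delta_n(d)\le C(n\Fb(d))^{-1/2}$ for large $d$. By \citet{AL}, this covers all twice differentiable, eventually log-concave densities with unbounded support.
\end{remark}

\subsection{Thresholds beyond the sample maximum}

From now on $d=d_n\to\infty$, and we often omit the index $n$. Put $x_n(t)=Q(t/n)$ and $b=b_n=x_n(1)$, the typical size of the sample maximum. When $b<d<2b$, write
\begin{equation}\label{notation}
\begin{gathered}
\rho=\frac{2b}d-1,\qquad \gamma=g(d,b),\qquad q=\Fb(d-b),\\
a_n=\frac{n\,\nu(d,b)}{2q},\qquad \pi_n(t)=\frac{\Fb(d-x_n(t))}{q}.
\end{gathered}
\end{equation}
Let $\xi_1<\xi_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. For measurable $\phi$ with $\int_1^\infty\phi^2<\infty$, the limit
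\[
\Pi(\phi)=\lim_{K\to\infty}\Big(\sum_{\xi_j\le K}\phi(\xi_j)-\int_1^K\phi(t)\,dt\Big)
\]
exists in probability. For $1\le\kappa<2$, put $Z_\kappa=\Pi(t\mapsto t^{-1/\kappa})$. This is a $\kappa$-stable variable with L\'evy measure $\kappa x^{-\kappa-1}dx$ on $(0,\infty)$. Finally, let $D_i=\sum_{j\ne i}\ind(X_i+X_j>d)$.

\begin{proposition}\label{propstable}
Assume \eqref{E}, $d>b$, $2b-d\to\infty$ and $\limsup\gamma/\rho<1$. Suppose that, for some $\kappa\in[1,2)$ and $\theta>1/2$,
\begin{equation}\label{pi}
\pi_n(t)\to t^{-1/\kappa}\quad(t>0),\qquad \pi_n(t)\le Ct^{-\theta}\quad(1\le t<nq).
\end{equation}
Then the following statements hold.
\begin{enumerate}
\item[a)] $a_n\to\infty$, $N/(nqa_n)\cp1$ and $\sum_iD_i^2=O_P(n^2q^2)$.
\item[b)] $\dfrac{a_n}{\rho-\gamma}\big(\hat g_n(d)-\gamma\big)\cd Z_\kappa$.
\item[c)] For large $n$ there are functions $0\le\chi_n\le\pi_n/(\rho-\gamma)$ on $(0,1)$, with $\chi_n(t)\to t^{-1/\kappa}$, such that
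\[
\frac{a_n}{\rho-\gamma}\big(g(d)-\gamma\big)=\frac{\nu(d,b)}{\nu_d}\int_0^1\chi_n(t)\,dt .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
From \eqref{E} and $\rho d=2b-d\to\infty$ we obtain
\[
nq\to\infty,\qquad \Fb(d/2)=o(q),\qquad x_n(t)=b+O(1)\ \text{ for fixed }t .
\]
Also $1/d=o(\rho-\gamma)$. Call an observation \emph{small} if it is at most $b$, and \emph{large} otherwise. If two small observations have a sum above $d$, then both exceed $d-b$ and one exceeds $d/2$. This fact and \eqref{pi} give
\begin{equation}\label{small}
\begin{gathered}
\nu(d,b)\le2q\Fb(d/2)=o(q^2),\\
n\,\Ex\big[\Fb(d-X)^2\,\ind(d-b<X\le b)\big]\le q^2\int_1^{nq}\pi_n^2=O(q^2).
\end{gathered}
\end{equation}
Fix $\epsilon\in(0,1)$. The event $A=\{\max_iX_i\le x_n(\epsilon)\}$ has probability at least $1-\epsilon$. It therefore suffices to prove the $O_P$ and $o_P$ estimates below on $A$.

a) Let $N^0$ and $D_i^0$ be the versions of $N$ and $D_i$ that count only pairs of small observations. Both $\Var N^0$ and $\Ex\sum_i(D_i^0)^2$ are at most
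\[
n^3\,\Ex\big[\Fb(d-X)^2\,\ind(d-b<X\le b)\big]+n^2\nu(d,b)=O(n^2q^2).
\]
The expected number of large observations is $1$, so $\Ex[(N-N^0)\ind(A)]\le nq\,\pi_n(\epsilon)=O(nq)$. Since $\sum_i(D_i-D_i^0)=2(N-N^0)$ and $\Ex N^0=(n-1)qa_n$, we conclude that
\[
\sum_iD_i^2=O_P(n^2q^2),\qquad N=(n-1)qa_n+O_P(nq).
\]
Finally, $2a_n=\int_1^n(\pi_n(t)-1/(nq))_+\,dt\to\infty$ by Fatou's lemma, because $\kappa\ge1$.

b) Put
\[
w(x,y)=(r(x,y)-\gamma)\,\ind(x+y>d),\qquad w_1(x)=\Ex[w(x,X)\,\ind(X\le b)].
\]
We claim that
\begin{equation}\label{lin}
N\big(\hat g_n(d)-\gamma\big)=\sum_{i<j}w(X_i,X_j)=(n-1)\sum_{i=1}^nw_1(X_i)+o_P(\rho nq).
\end{equation}
The kernel $w(x,y)\ind(x\vee y\le b)$ is centred by the choice of $\gamma$, and it is bounded by $\rho$. By Hoeffding's decomposition, the pairs of small observations contribute $(n-1)\sum_iw_1(X_i)\ind(X_i\le b)$ plus a centred remainder. The variance of this remainder is at most $n^2\rho^2\nu(d,b)=o(\rho^2n^2q^2)$, by \eqref{small}.

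For large $n$ we have $|w(x,y)|\le2\rho$ whenever $x,y\le x_n(\epsilon)$. Given $X_i\in(b,x_n(\epsilon)]$, the sum $\sum_{j\ne i}w(X_i,X_j)\ind(X_j\le b)$ thus has mean $(n-1)w_1(X_i)$ and variance at most $4\rho^2nq\,\pi_n(\epsilon)$. So the mixed pairs contribute $(n-1)\sum_iw_1(X_i)\ind(X_i>b)+O_P(\rho\sqrt{nq})$. The pairs of large observations contribute $O_P(\rho)$. This proves \eqref{lin}.

Let $\phi_n(t)=w_1(x_n(t))/(q(\rho-\gamma))$. Formula \eqref{key} with $v=b$, together with $\rho_d(x_n(t))=\rho+O(1/d)$, shows that $\phi_n(t)\to t^{-1/\kappa}$. For $1\le t<nq$ we have $|\phi_n(t)|\le\rho\,\pi_n(t)/(\rho-\gamma)\le Ct^{-\theta}$, and $\phi_n(t)=0$ for $t\ge nq$. The choice of $\gamma$ gives $\int_1^n\phi_n=0$. Lemma~\ref{lemP} in the Appendix now yields
\[
\frac1{q(\rho-\gamma)}\sum_{i=1}^nw_1(X_i)=\sum_{i=1}^n\phi_n(nU_i)\cd Z_\kappa .
\]
Together with \eqref{lin} and a), this proves b).

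c) Define
\[
\chi_n(t)=\frac{\Ex[(r(x,X)-\gamma)\,\ind(d-x<X\le x)]}{q(\rho-\gamma)},\qquad x=x_n(t).
\]
Pairs of small observations contribute nothing to $\Ex w(X_1,X_2)=\nu_d(g(d)-\gamma)$. Conditioning on the larger observation shows that this expectation equals $2q(\rho-\gamma)n^{-1}\int_0^1\chi_n$, which is the asserted identity. The upper bound for $\chi_n$ is clear, and the limit follows from \eqref{key} with $v=x$. Nonnegativity follows from the same formula, since $\rho_d(x)\ge\rho$ and $\Fb(x)/\Fb(d-x)\le1/(nq)$ for all $x>b$.
\end{proof}

\subsection{Gamma-type tails}

Under \eqref{G} we have $b_n\sim\log n$, and the numbers $m_j=\int_0^\infty\Fb(\log t)^j\,dt$, $j\ge2$, are finite and positive.

\begin{proposition}\label{propmom}
Under \eqref{G}, $\Ex k_1(X)^j\sim(1-c(\alpha))^j\,m_j\,\Fb(d)$ as $d\to\infty$, for $j=2,3$. Consequently,
\[
\sigma_d^2\sim\frac{4(1-c(\alpha))^2\,m_2}{\mathrm B(\alpha,\alpha)\,d\,L(d)}\,.
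\]
\end{proposition}

\begin{proof}
By \eqref{local}, \eqref{key} and Proposition~\ref{propg}, locally uniformly in $t>0$,
\begin{equation}\label{k1lim}
k_1\big(Q(t\Fb(d))\big)\to(1-c(\alpha))\,\Fb(\log t).
\end{equation}
By \eqref{dom} with $u=d$ and $y=0$, the left side is bounded in modulus by $C\min\{1,t^{-2/3}\}$. Now apply dominated convergence to $\Ex k_1(X)^j=\Fb(d)\int_0^{1/\Fb(d)}k_1(Q(t\Fb(d)))^j\,dt$.
\end{proof}

Every sequence $d_n\to\infty$ has a subsequence along which either $n\Fb(d_n)\to\infty$ or one of the conditions in b)--d) below holds. In this sense the next theorem covers all diverging thresholds.

\begin{theorem}\label{thmG}
Assume \eqref{G}, let $d_n\to\infty$, and put $\lambda_n=n\Fb(d_n)$.
\begin{enumerate}
\item[a)] We have $\Delta_n(d_n)\asymp\min\{1,\lambda_n^{-1/2}\}$. In particular,
\[
T_n(d_n)\cd N(0,1)\quad\text{if and only if}\quad\lambda_n\to\infty .
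\]
\item[b)] If $\lambda_n\to\lambda\in(0,\infty)$, then, with $\phi(t)=\Fb(\log(t/\lambda))$,
\[
T_n(d_n)\cd\frac{\Pi(\phi)-\int_0^1\phi(t)\,dt}{\sqrt{\lambda m_2}}\,.
\]
The limit is infinitely divisible, with mean $0$, variance $1$ and third cumulant $\lambda^{-1/2}m_3m_2^{-3/2}>0$.
\item[c)] If $\lambda_n\to0$ and $2b_n-d_n\to\infty$, then, in the notation \eqref{notation}, $a_n\to\infty$ and
\[
\frac{a_n}{\rho-\gamma}\big(\hat g_n(d_n)-\gamma\big)\cd Z_1,
\qquad\text{while}\qquad a_n\big(g(d_n)-\gamma\big)\to\infty .
\]
\item[d)] If $2b_n-d_n\to y\in\mathbb R$, then $N=O_P(1)$ and, with $0/0=0$,
\[
d_n\,\hat g_n(d_n)\cd\frac{\sum_{i<j}\log(\xi_j/\xi_i)\,\ind(\xi_i\xi_j<e^y)}{\sum_{i<j}\ind(\xi_i\xi_j<e^y)}\,.
\]
If $2b_n-d_n\to-\infty$, then $P(N=0)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove a) last.

b) Proposition~\ref{propmom} gives $n\zeta_d\to(1-c(\alpha))^2\lambda m_2$, and Proposition~\ref{propg} gives $n\nu_d\to\infty$. As $\Ex k^2\le\nu_d\to0$, \eqref{var} shows that $H\cp0$ and $V\cp1$. By the proof of Proposition~\ref{propmom}, the functions $\phi_n(t)=k_1(x_n(t))$ converge to $(1-c(\alpha))\phi(t)$ and are bounded in modulus by $C\min\{1,t^{-2/3}\}$. Moreover, $\int_1^n\phi_n=-\int_0^1\phi_n$. Lemma~\ref{lemP} and dominated convergence give the stated limit for $W$, and hence for $T_n(d)$. For $j\ge2$, the $j$th cumulant of $\Pi(\phi)$ is $\int\phi^j=\lambda m_j$.

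c) By \eqref{potter}, $\lambda_n\to0$ implies $d-b\to\infty$. Then \eqref{local}, and \eqref{dom} with $u=b$ and $y=d-b$, give \eqref{pi} with $\kappa=1$ and $\theta=2/3$. Proposition~\ref{propg} and \eqref{gap} give $\limsup\gamma/\rho<1$. Thus Proposition~\ref{propstable} applies, and only the last assertion remains.

Passing to subsequences, we may assume $\rho\to\rho_0\in[0,1]$. If $\rho_0<1$, then $g(d)-\gamma\to c(\alpha)-c(\alpha,\rho_0)>0$, which suffices. If $\rho_0=1$, then $\nu(d,b)\sim\nu_d$ and $\rho-\gamma\to1-c(\alpha)>0$. The assertion then follows from Proposition~\ref{propstable}\,c) and Fatou's lemma, because $\int_0^1dt/t=\infty$.

d) For fixed $m$, the $m$ smallest of the variables $nU_i$ converge jointly in distribution to $\xi_1,\dots,\xi_m$. By \eqref{local}, the $m$ largest observations, centred at $b$, converge jointly to $-\log\xi_1,\dots,-\log\xi_m$. The pairs counted by $N$ involve only these observations, unless the largest and the $m$th largest have a sum above $d$. The probability of this exception tends to $P(\xi_1\xi_m<e^y)$, which is arbitrarily small for large $m$. Since $P(\xi_i\xi_j=e^y)=0$, the first two claims follow from the continuous mapping theorem. If $2b-d\to-\infty$, then $P(N>0)\le n\Fb(d/2)\to0$ by \eqref{potter}.

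a) The upper bound follows from Theorem~\ref{thmBE} and Proposition~\ref{propmom}. For the lower bound we may pass to subsequences. In case b) the limit is not normal. In cases c) and d) we have $P(T_n(d)<0)\to1$. In all three cases $\Delta_n(d)$ stays away from $0$.

It remains to treat $\lambda_n\to\infty$. Put $\varepsilon=(n\zeta_d)^{-1/2}\asymp\lambda_n^{-1/2}$ and $\psi(x)=xe^{-x^2/2}$. The summands of $W$ are bounded by $\varepsilon$. By Proposition~\ref{propmom}, their third moments add up to $\varepsilon\,\Ex k_1(X)^3/\zeta_d\asymp\varepsilon$. Lemma~\ref{lemL} therefore gives $|\Ex\psi(W)|\asymp\varepsilon$. On $\{V\ge1/2\}$ we have $|T_n(d)-W|\le2|H|+2|W||V-1|$. As $\psi$ is bounded and Lipschitz, \eqref{var} and the Cauchy--Schwarz inequality yield
\[
|\Ex\psi(T_n(d))-\Ex\psi(W)|\le C\big(\varepsilon\sqrt{\nu_d}+(n\nu_d)^{-1/2}\big)=o(\varepsilon),
\]
where we used $\zeta_d=o(\nu_d)$. Since $\int\psi\,d\Phi=0$, integration by parts gives $|\Ex\psi(T_n(d))|\le\Delta_n(d)\int|\psi'|$. Hence $\Delta_n(d)\ge\varepsilon/C$ for large $n$.
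\end{proof}

\begin{remark}
Theorem~\ref{thmG} and Proposition~\ref{propg}, applied along subsequences, give the limiting shape of the plot. If $d_n\to\infty$ and $d_n/\log n\to\tau$, then
\[
\hat g_n(d_n)\cp
\begin{cases}
c(\alpha),&0\le\tau\le1,\\
c(\alpha,2/\tau-1),&1<\tau<2,\\
0,&\tau\ge2 .
\end{cases}
\]
Thus $\hat g_n(d_n)$ is consistent for $c(\alpha)$ if and only if $\limsup d_n/\log n\le1$. A decline of the plot beyond the largest observation is to be expected under a gamma model.
\end{remark}

\begin{example}
Let $F$ be standard exponential, so that $b=\log n$. In case c), put $y=2b-d$. Integrating over the value $s$ of $X_1+X_2$, we get
\[
\nu(d,b)=\int_d^{2b}(2b-s)e^{-s}ds=e^{-d}(y-1+e^{-y}),\qquad
\gamma\,\nu(d,b)=\int_d^{2b}\frac{(2b-s)^2}{2s}\,e^{-s}ds .
\]
Hence $a_n\sim y/2$ and $2d\gamma=y-1-y/d+o(1)$, and the limit law becomes
\[
d_n\,\hat g_n(d_n)-\log n+\frac{d_n}2+\frac{\log n}{d_n}\cd Z_1 .
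\]
This applies to $d_n=\log n+\frac12\log\log n$, although $n\nu_{d_n}\sim\sqrt{\log n}\to\infty$.
\end{example}

\begin{remark}
For gamma distributions, the asymptotic relative efficiency of the estimator of \citet{AL}, which uses disjoint pairs, with respect to $\hat g_n(d)$ is $\sigma_d^2/(2\tilde\sigma^2)$, where $\tilde\sigma^2=(2\alpha+1)^{-1}-c(\alpha)^2$. \citet{IK} found numerically that it falls for large $d$. By Proposition~\ref{propmom}, it tends to zero at the exact rate $d^{-\alpha}$. For the standard exponential distribution, $m_2=2$ and the efficiency is asymptotic to $12/d$.
\end{remark}

\subsection{Heavier and lighter tails}

\begin{theorem}\label{thmPW}
Let $d_n\to\infty$.
\begin{enumerate}
\item[a)] Let $\Fb$ be regularly varying with index $-a<0$. Then $T_n(d_n)\cd N(0,1)$ if and only if $n\Fb(d_n)\to\infty$.
\item[b)] Let $F$ have a density whose hazard rate $h$ is regularly varying with index $p-1>0$, and put $\tau^*=1+2^{-1/(p-1)}$. If $\limsup d_n/b_n<\tau^*$, then $T_n(d_n)\cd N(0,1)$. If $d_n/b_n\to\tau\in(\tau^*,2)$, then $\kappa=(\tau-1)^{1-p}$ lies in $(1,2)$, and
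\[
\frac{n\nu_{d_n}}{2(2/\tau-1)\,\Fb(d_n-b_n)}\big(\hat g_n(d_n)-g(d_n)\big)\cd Z_\kappa-\frac{\kappa}{\kappa-1}\,.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{decomp}, \eqref{var} and Lyapunov's theorem, $T_n(d)\cd N(0,1)$ if, for some $s>2$,
\begin{equation}\label{crit}
\frac{\Ex|k_1(X)|^s}{n^{s/2-1}\zeta_d^{s/2}}\to0,\qquad\frac{\Ex k^2}{n\zeta_d}\to0,\qquad\Var V\to0 .
\end{equation}

a) We have $\Fb(d)\le\nu_d\le2\Fb(d/2)\le C\Fb(d)$. The function $\mu(x)=\Ex\min\{X/x,1\}=x^{-1}\int_0^x\Fb$ is nonincreasing, dominates $\Fb$, and is regularly varying with index $-\min\{a,1\}$. Let $e(x)=\Ex[1-r(x,X)]$. The quantity $1-r(x,y)$ is at most $2\min\{y/x,1\}$, and for $y\le2x$ it is at least $\frac23\min\{y/x,1\}$. Since $\Fb(2x)\le CP(x<X\le2x)$ for large $x$, it follows that $e(x)\asymp\mu(x)$. Therefore
\begin{gather*}
1-g(d)\le2\,\Ex[e(X)\ind(X>d/2)]/\nu_d\le C\mu(d),\\
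\Ex k^2\le\nu_d(1-g(d))\le C\Fb(d)\mu(d).
\end{gather*}
Moreover, $|k_1(x)|\le1-g(d)+e(x)$ for $x>d/2$, and $|k_1(x)|\le\Fb(d/2)$ otherwise. Thus $\sup|k_1|\le C\mu(d)$.

For $x>d$ we have $k_1(x)=1-g(d)-e(x)$. If $K$ is a sufficiently large constant, then $e(x)-e(x')\ge\mu(d)/C$ for all $x\in(d,2d]$, $x'>Kd$ and large $d$. So $|k_1|\ge\mu(d)/(2C)$ throughout one of these two ranges. Each has probability of order $\Fb(d)$, whence $\zeta_d\ge\Fb(d)\mu(d)^2/C$. With $s=3$ and $\lambda_n=n\Fb(d)$, the three quantities in \eqref{crit} are now $O(\lambda_n^{-1/2})$, $O(\lambda_n^{-1})$ and $O(\lambda_n^{-1})$. This proves sufficiency.

If $\lambda_n$ is bounded along a subsequence, then $P(N=0)\ge F(d/2)^n$ is bounded away from $0$ along it. So $T_n(d)$ has an atom whose mass does not vanish, which excludes a normal limit.

b) The function $\Lambda=-\log\Fb$ is regularly varying with index $p$. For $s\ge1$, the function $I_s(u)=u^p+s(1-u)^p$ attains its minimum $i_s<1$ over $[0,1]$ only at $u_s=(1+s^{-1/(p-1)})^{-1}$. Note that $u_1=1/2$ and $u_2=1/\tau^*$. For $0\le u<u'\le1$,
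\[
P(ud<X\le u'd)=e^{-(u^p+o(1))\Lambda(d)} .
\]
On this event, $\Lambda(d-X)/\Lambda(d)$ lies between $(1-u')^p+o(1)$ and $(1-u)^p+o(1)$. The event $X>d$ has probability $e^{-\Lambda(d)}$. Taking fine finite partitions of $[0,1]$, we obtain
\begin{equation}\label{laplace}
\Ex\Fb(d-X)^s=e^{-(i_s+o(1))\Lambda(d)},
\end{equation}
and for each $\epsilon>0$ the range $|X/d-u_s|>\epsilon$ contributes a vanishing fraction of this expectation.

For $s=1$, this says that $X_1/d$ and $X_2/d$ tend to $1/2$ in conditional probability, given $X_1+X_2>d$. Hence $g(d)\to0$. Condition \eqref{E} holds because $h(x)\to\infty$. As $u_2>1/2$, \eqref{key} gives $k_1(x)\ge\Fb(d-x)/C$ for $x/d$ near $u_2$. It follows that $\zeta_d\asymp\Ex\Fb(d-X)^2$.

Suppose that $\limsup d/b<\tau^*$. Then $\log n=\Lambda(b)\ge(u_2^p+\eta)\Lambda(d)$ for some $\eta>0$ and all large $n$. Using $i_2\le I_2(1/2)$ and $i_1\le I_1(u_2)$, we find
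\[
i_2-i_1\le2^{-p}<u_2^p,\qquad 2i_1-i_2\le u_2^p,\qquad i_1=2^{1-p}<2u_2^p .
\]
By \eqref{laplace}, \eqref{var} and $\Ex k^2\le\nu_d$, these inequalities imply the last two conditions in \eqref{crit}. For the first, note that $i_s\ge i_2+(s-2)(1-u_s)^p$. The logarithm of the Lyapunov ratio, divided by $\Lambda(d)$, therefore has upper limit at most
\[
-i_s+\frac s2\,i_2-\Big(\frac s2-1\Big)(u_2^p+\eta)\le\Big(\frac s2-1\Big)\big(2(1-u_2)^p-2(1-u_s)^p-\eta\big).
\]
This is negative for $s>2$ close to $2$, and the normal limit follows.

Now let $d/b\to\tau\in(\tau^*,2)$. The concentration at $d/2$ shown above gives $\nu(d,b)\sim\nu_d$ and $\gamma\to0$, while $\rho\to2/\tau-1>0$. With $h=0$ on the negative half-line,
\[
\log t=\int_{x_n(t)}^bh(y)\,dy,\qquad\log\pi_n(t)=-\int_{x_n(t)}^bh(d-y)\,dy .
\]
For $y=b+O(1)$ we have $h(d-y)/h(y)\to1/\kappa$ uniformly, so $\pi_n(t)\to t^{-1/\kappa}$. Choose $1/2<\theta<1/\kappa<\theta'<1$. For a large constant $x_0$, we have $\sup_{[x_0,y]}h\sim h(y)\sim\inf_{[y,\infty)}h$ as $y\to\infty$ \citep[Theorem 1.5.3]{BGT}. Hence, for large $n$,
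\[
h(d-y)\ge\theta h(y)\ \text{ on }[d-b,b],\qquad h(d-y)\le\theta'h(y)\ \text{ on }[b,d-x_0].
\]
The first inequality completes \eqref{pi}. The second gives $\pi_n(t)\le e^{\Lambda(x_0)}t^{-\theta'}$ for $t<1$. By dominated convergence, the right side of the identity in Proposition~\ref{propstable}\,c) tends to $\kappa/(\kappa-1)$. Subtracting this from Proposition~\ref{propstable}\,b) finishes the proof.
\end{proof}

\begin{remark}
Take $p=2$ and $d_n/b_n\to\tau\in(\sqrt2,3/2)$. By \eqref{laplace}, $n\nu_{d_n}=n^{1-\tau^2/2+o(1)}\to0$. So the estimator based on disjoint pairs is undefined with probability tending to $1$, while $\hat g_n(d_n)$ is asymptotically normal. Part b) does not treat $\tau=\tau^*$ or $\tau\ge2$. For tails between the Pareto and gamma types, such as the lognormal, we have only the sufficient condition of Theorem~\ref{thmBE}.
\end{remark}

\section{Variance estimation and confidence intervals}\label{sec4}

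Let $\hat k_{ij}=(r(X_i,X_j)-\hat g_n(d))\,\ind(X_i+X_j>d)$ and $\hat S_i=\sum_{j\ne i}\hat k_{ij}$. For $n\ge4$ put
\[
\hat s_n^2=\frac{n(n-1)}{(n-2)(n-3)}\cdot\frac{\sum_i\hat S_i^2-\sum_{i<j}\hat k_{ij}^2}{N^2},
\]
with $\hat s_n=0$ if this expression is negative or undefined. This is the squared standard error obtained from the estimator $\hat\sigma^2_{U,d}$ of \citet[Sec.~4.1]{IK}, simplified by means of $\sum_{i<j}\hat k_{ij}=0$. For fixed $z>0$, their confidence interval of nominal level $2\Phi(z)-1$ is
\[
\mathcal I_n=\big[\hat g_n(d)-z\hat s_n,\ \hat g_n(d)+z\hat s_n\big]\cap[0,1].
\]

\begin{theorem}\label{thmCI}
\begin{enumerate}
\item[a)] For every continuous $F$ and all thresholds with $n\nu_{d_n}\sigma_{d_n}^2\to\infty$, we have $P(g(d_n)\in\mathcal I_n)\to2\Phi(z)-1$. Under \eqref{G}, this applies whenever $d_n\to\infty$ and $n\Fb(d_n)\to\infty$.
\item[b)] Under \eqref{G}, if $n\Fb(d_n)\to0$, then $P(g(d_n)\in\mathcal I_n)\to0$.
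\end{enumerate}
\end{theorem}

\begin{proof}
a) Write $\nu=\nu_d$ and $\zeta=\zeta_d$, so that $n\nu\ge n\zeta\to\infty$. Let $S_i=\sum_{j\ne i}k(X_i,X_j)$. Conditioning on $X_i$ gives
\[
\Ex\sum_i\big(S_i-(n-1)k_1(X_i)\big)^2\le n^2\nu=o(n^3\zeta).
\]
Since $\sum_iD_i^2\le2nN=O_P(n^3\nu)$, Theorem~\ref{thmBE} yields
\[
\sum_i(\hat S_i-S_i)^2=\big(\hat g_n(d)-g(d)\big)^2\sum_iD_i^2=O_P(n^2\zeta/\nu)=o_P(n^3\zeta).
\]
The variable $\sum_ik_1(X_i)^2/(n\zeta)$ has mean $1$ and variance at most $1/(n\zeta)$. By the triangle inequality in $\mathbb R^n$, it follows that $\sum_i\hat S_i^2/(n^3\zeta)\cp1$. Finally, $\sum_{i<j}\hat k_{ij}^2\le N=o_P(n^3\zeta)$ and $V\cp1$. Hence $n\nu\hat s_n^2/\sigma_d^2\cp1$, and Theorem~\ref{thmBE} gives the limiting coverage. The statement under \eqref{G} follows from Proposition~\ref{propmom}.

b) Passing to subsequences, we are in case c) or d) of Theorem~\ref{thmG}. In case c), the bound $|\hat S_i|\le D_i$ and Proposition~\ref{propstable}\,a) give $a_n\hat s_n=O_P(1)$, whereas $a_n(g(d)-\hat g_n(d))\cp\infty$. In case d), we have $\hat s_n\le C\max_{i<j}|\hat k_{ij}|\le CN\hat g_n(d)\cp0$ and $\hat g_n(d)\cp0$, whereas $g(d)\to c(\alpha)>0$.
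\end{proof}

For gamma-type tails, the quantity that plays the role of a sample size in the normal approximation is therefore $n\Fb(d)$. It can be estimated by the number of observations above $d$, and it can be much smaller than $n\nu_d$. In Table~4 of \citet{IK}, for instance, $n\nu_d=20$ throughout, while $n\Fb(d)$ equals $5$ for $\alpha=1$ and is about $0.25$ for $\alpha=5$. The latter is the case with the lowest reported coverage in that table.

\appendix
\section{Auxiliary results and remaining proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{propg}]
Note that $\rho d\to\infty$ and $J_j(\rho)\asymp\rho^{j+1}$. Let $M(dx)=e^xF(dx)$, and for $j=0,1$ put
\[
A_j=2\int_{d/2}^{u\wedge d}\rho_d(x)^j\,\Fb(d-x)\,F(dx)=2e^{-d}\int_{d/2}^{u\wedge d}\rho_d(x)^jL(d-x)\,M(dx).
\]
Integration by parts gives $M((x,x+1])=L(x)-L(x+1)+\int_x^{x+1}L\sim L(x)$. Cut the range of integration into unit intervals, and fix $\epsilon\in(0,1/4)$. Uniformly for $d/2\le x\le(1-\epsilon)d$ and $|x'-x|\le1$, the uniform convergence theorem yields
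\[
L(d-x')\,M((x,x+1])\sim L(d)^2\Big(\frac{1-\rho_d(x)^2}4\Big)^{\alpha-1}.
\]
On this range we thus obtain a Riemann sum in the variable $s=\rho_d(x)$, with mesh $2/d=o(\rho)$.

The range $x>(1-\epsilon)d$ occurs only if $\rho>1/2$. By \eqref{potter}, $L$ varies by a bounded factor on unit intervals. So this range contributes at most
\[
Ce^{-d}L(d)\int_0^{\epsilon d+1}L(y)\,dy\le C\epsilon^\alpha\,d\,L(d)^2e^{-d}
\]
for large $d$, by Karamata's theorem, with $C$ independent of $\epsilon$. The corresponding part of $J_j(\rho)$ is $O(\epsilon^\alpha)$. Letting $\epsilon\to0$, we conclude that
\[
A_j\sim4^{1-\alpha}J_j(\rho)\,d\,L(d)^2e^{-d}.
\]
Conditioning on the larger observation and using \eqref{key}, we get
\begin{align*}
\nu(d,u)\,g(d,u)^j&=2\int_{d/2}^u\Ex\big[r(x,X)^j\,\ind(d-x<X\le x)\big]F(dx)\\
&=A_j+O\big(A_0/d+\rho^j\Fb(d/2)^2+\Fb(d)\,\ind(u>d)\big).
\end{align*}
The first two error terms are $o(A_j)$, because $\rho d\to\infty$ and $\Fb(d/2)^2\asymp L(d)^2e^{-d}$. The third occurs only if $\rho=1$, and it is $o(A_j)$ because $d\,L(d)\to\infty$.
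\end{proof}

The next two lemmas are versions of the classical Poisson approximation for triangular arrays and of Lindeberg's replacement argument.

\begin{lemma}\label{lemP}
Let $\phi_n:(0,n)\to\mathbb R$ be measurable and converge pointwise to a real-valued function $\phi$. Suppose that $|\phi_n(t)|\le Ct^{-\theta}$ for $1\le t<n$, where $\theta>1/2$. Then
\[
\sum_{i=1}^n\phi_n(nU_i)-\int_1^n\phi_n(t)\,dt\cd\Pi(\phi).
\]
\end{lemma}

\begin{proof}
Fix $K>1$. The characteristic function of $\sum_i\phi_n(nU_i)\ind(nU_i\le K)$ is
\[
\Big(1+\frac1n\int_0^K(e^{\mathrm is\phi_n(t)}-1)\,dt\Big)^n\to\exp\int_0^K(e^{\mathrm is\phi(t)}-1)\,dt ,
\]
and the limit is the characteristic function of $\sum_{\xi_j\le K}\phi(\xi_j)$. Also $\int_1^K\phi_n\to\int_1^K\phi$. The remainder $\sum_i\phi_n(nU_i)\ind(nU_i>K)-\int_K^n\phi_n$ is centred and has variance at most $CK^{1-2\theta}$, uniformly in $n$. Let $K\to\infty$.
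\end{proof}

\begin{lemma}\label{lemL}
Let $Y_1,\dots,Y_n$ be i.i.d.\ and centred, with $n\Ex Y_1^2=1$ and $|Y_1|\le\varepsilon$. For $\psi(x)=xe^{-x^2/2}$,
\[
\Ex\psi(Y_1+\dots+Y_n)=-\frac{n\,\Ex Y_1^3}{8\sqrt2}+O(\varepsilon^2),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
All derivatives of $\psi$ are bounded, and $\varepsilon\ge n^{-1/2}$. Let $G_1,\dots,G_n$ be independent $N(0,1/n)$ variables, independent of the $Y_i$. Put $G=\sum_iG_i$ and $W_i=\sum_{j<i}G_j+\sum_{j>i}Y_j$. Replace the $Y_i$ by the $G_i$ one at a time, and use Taylor's formula with a fourth order remainder. Since $\Ex\psi(G)=0$, this gives
\[
\Ex\psi(Y_1+\dots+Y_n)=\frac{\Ex Y_1^3}6\sum_{i=1}^n\Ex\psi'''(W_i)+O(\varepsilon^2).
\]
The same replacement with a third order remainder, applied to $\psi'''$, shows that $\Ex\psi'''(W_i)=\Ex\psi'''(G)+O(\varepsilon)$. It remains to note that $n|\Ex Y_1^3|\le\varepsilon$ and $\Ex\psi'''(G)=\Ex[(G^3-3G)\psi(G)]=-3/(4\sqrt2)$.
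\end{proof}

\end{document}
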